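# On the exact covariance conditions for sample moments of associated random variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the U-statistic estimator of the $r$th central moment, and the sample skewness and kurtosis, for stationary associated sequences whose covariances are bounded by a positive sequence $a_k\downarrow0$. For every marginal law with a finite $2r$th moment for which the statistic is non-degenerate, we find the necessary and sufficient condition on $(a_k)$ for all such sequences to obey the $\sqrt n$ central limit theorem. If only a moment of order $p>2r$ is prescribed, the condition is $\sum k^{\nu-1}a_k<\infty$, where $\nu=(p-2)/(p-2r)$. If $k^\nu a_k$ is unbounded, we construct a sequence for which no normalization gives a non-degenerate limit. Thus the covariance exponents of Garg and Dewan for central moments can be tripled, and cannot be raised further. For $a_k=k^{-\alpha}$ and a bounded moment of order $p>r$, we also find the minimax rate for estimating the $r$th central moment.

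**Keywords:** *Associated random variables; U-statistics; Counterexamples; Minimax rate; Skewness; Kurtosis.*

## 1 Introduction

In this paper we determine how fast the covariances of an associated sequence must decay to guarantee asymptotic normality of its sample moments. The dependence condition is the following.

**Definition 1.1** (Esary et al. (1967)). Random variables $\{X_n\}$ are *associated* if any two bounded, coordinatewise nondecreasing functions of finitely many of them have nonnegative covariance.

Independent unions of associated families are associated, and so are nondecreasing functions of an associated family. Throughout, $\{X_n,n\ge1\}$ is strictly stationary and associated, $F$ is its marginal distribution, and $c_k=\mathrm{Cov}(X_1,X_{1+k})$. The integer $r\ge2$ is fixed, and $a=(a_k)_{k\ge1}$ is a positive nonincreasing sequence tending to $0$.

Central limit theorems for U-statistics of such sequences were obtained by Dewan and Prakasa Rao (2001, 2002), Beutner and Zähle (2012) and Garg and Dewan (2014, 2015, 2018). For the central moments of order $r=2,3,4$, Garg and Dewan (2014) assume
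$$E|X_1|^{2r+\delta}<\infty,\qquad \sum_k c_k^{\delta/(3(2r-2+\delta))}<\infty. \tag{1.1}$$
For bounded variables they assume $\sum c_k^{1/3}<\infty$. For skewness and kurtosis they obtain consistency.

The closest counterexamples we know concern partial sums. Herrndorf (1984) and Shashkin (2006) showed that the theorem of Newman (1980) can fail when $\sum c_k$ diverges slowly; see also Bulinski (2011). Birkel (1988) gave sharp covariance conditions for moment bounds. Under strong mixing, the borderline of the central limit theorem was located by Doukhan et al. (1994), Bradley (1997) and Merlevède and Peligrad (2000), whose results are the model for ours. Giraudo (2026) treats U-statistics under absolute regularity. Our hypothesis controls only the covariances of $X_n$, while the statistic involves $X_n^r$, and this leads to different thresholds.

We prove the following for sequences with $c_k\le a_k$.

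- For each $F$ with a finite $2r$th moment and a non-degenerate statistic, one explicit series decides whether the $\sqrt n$ limit theorem always holds (Theorem 3.5).
- Under a moment of order $p>2r$ there are two thresholds. The $\sqrt n$ theorem always holds if and only if $\sum k^{\nu-1}a_k<\infty$. Normality with a free choice of norming, in the sense of Definition 2.2, always holds if and only if $a_k=O(k^{-\nu})$. If $p=2r$, no sequence $a$ suffices (Theorem 3.6).
- For bounded variables, Poisson limits on a scale larger than $n^{-1/2}$ can occur exactly when $\sum_{n<k\le n^2}a_k$ is unbounded (Theorem 3.7).
- For $a_k=k^{-\alpha}$ and $E|X_1|^p\le1$, $p>r$, we find the minimax rate for the central moment, including logarithmic factors. The U-statistic attains it (Theorem 3.8).

Sufficiency for the $\sqrt n$ theorem is a short consequence of Newman (1984) and truncation, which Garg and Dewan also use for the linear term. The main contribution is the converses. They use Poisson storm processes of the kind familiar in extreme value theory (Schlather (2002)), and the perturbation method of Chatterjee (2019).

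Section 2 fixes notation and lists the results we quote. Section 3 contains the theorems and their proofs. Section 4 specializes them to variance, skewness and kurtosis.

## 2 Preliminaries

Write $\mu_i'=EX_1^i$ and $\mu_r=E(X_1-\mu_1')^r$. The letters $c,C$ denote positive constants that may change from line to line.

**Definition 2.1.** Let $\hat\mu_{rn}$ be the U-statistic of degree $r$ that is unbiased for $\mu_r$ in i.i.d. samples. We write $T_n$ for either $\hat\mu_{rn}$ or, when $r\ge3$, $\hat\mu_{rn}/\hat\mu_{2n}^{r/2}$ (with $0/0=0$). Its population value is $\theta=g(\mu_1',\dots,\mu_r')$, where $g$ is smooth on the set where the variance is positive. Put
$$\psi(x)=\sum_{i=1}^r\partial_ig(\mu'_1,\dots,\mu'_r)\,(x^i-\mu_i'),\qquad \Delta_n=\sum_{i=1}^r\Big|\frac1n\sum_{t=1}^nX_t^i-\mu_i'\Big|.$$
The polynomial $\psi$ has degree $r$ and a positive leading coefficient. The statistic is *non-degenerate* if $\mu_2>0$ and $P(\psi(X_1)\ne0)>0$. This is automatic when the support of $F$ has more than $r$ points.

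The kernel of $\hat\mu_{rn}$ is a homogeneous polynomial of degree $r$, and a fraction $O(1/n)$ of all index tuples contain a tie. By Hölder's inequality,
$$E\Big|\hat\mu_{rn}-\frac1n\sum_{t=1}^n(X_t-\bar X_n)^r\Big|\le \frac{C\,E|X_1|^r}{n}. \tag{2.1}$$
Hence, if $\mu_2>0$, Taylor's formula gives
$$T_n-\theta=\frac1n\sum_{t=1}^n\psi(X_t)+O_P(\Delta_n^2+n^{-1}) \tag{2.2}$$
along any sequence of $n$ on which $\Delta_n\to0$ in probability.

**Definition 2.2.** We consider four kinds of limiting behaviour.

- **(C)** *Classical.* $\sqrt n(T_n-\theta)\Rightarrow N(0,\sigma^2)$, where $\sigma^2=\mathrm{Var}\,\psi(X_1)+2\sum_{k\ge1}\mathrm{Cov}(\psi(X_1),\psi(X_{1+k}))\in[0,\infty)$.
- **(N)** *Normal with free norming.* There are constants $s_n\ge0$ such that $\sqrt n(T_n-\theta)/s_n\Rightarrow N(0,1)$ along every subsequence on which $s_n$ is bounded away from $0$, and $\sqrt n(T_n-\theta)\Rightarrow0$ along every subsequence on which $s_n\to0$.
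- **(S)** *Spreading.* For every $K$, $\limsup_n\sup_xP(|\sqrt n\,T_n-x|\le K)\le1/2$.
- **(P)** *Poisson.* There are integers $n_j\to\infty$ and real numbers $e_j$ with $n_je_j^2\to\infty$ such that, for each integer $d\ge1$,
$$(T_{dn_j}-\theta)/e_j\Rightarrow P_d/d-1,$$
where $P_d$ is Poisson with mean $d$.

Property (S) rules out tightness at rate $\sqrt n$ under any centring. The laws of $P_1$, $P_2$ and $N(0,1)$ are of different types. By the convergence of types theorem, (P) therefore rules out (C), (N), and every non-degenerate limit of $T_n$ under affine normalization.

Following Newman (1984), write $f\ll\tilde f$ if $\tilde f+f$ and $\tilde f-f$ are coordinatewise nondecreasing.

**Lemma 2.3** (Newman (1980, 1984)). *Assume that all variables below are square integrable.*

(a) *For functions of finitely many $X_t$ with $f_1\ll\tilde f_1$ and $f_2\ll\tilde f_2$, we have $|\mathrm{Cov}(f_1,f_2)|\le\mathrm{Cov}(\tilde f_1,\tilde f_2)$.*

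(b) *The function $H_k(x,y)=P(X_1\le x,X_{1+k}\le y)-F(x)F(y)$ is nonnegative. For nondecreasing, locally absolutely continuous $f$,*
$$\mathrm{Cov}(f(X_1),f(X_{1+k}))=\iint f'(x)f'(y)H_k(x,y)\,dx\,dy.$$

(c) *If $f\ll\tilde f$ and $\sum_k\mathrm{Cov}(\tilde f(X_1),\tilde f(X_{1+k}))<\infty$, then $n^{-1/2}\sum_{t\le n}(f(X_t)-Ef(X_t))$ has a centred normal limit. Its variance, possibly zero, is the sum of the two-sided covariance series of $f(X_t)$.*

**Lemma 2.4.** (a) (Last and Penrose (2017), Theorem 20.4.) *Increasing functionals of a Poisson process are associated.*

(b) *Let $\Lambda$ be a finite measure and $h\ge0$, with $\int h^2d\Lambda\le2\eta^2$ and $0<\eta\le1/2$. The Poisson processes with intensities $\Lambda$ and $(1+h)\Lambda$ are at total variation distance at most $\eta$.*

For (b), the likelihood ratio has second moment $\exp\int h^2d\Lambda$. The distance is thus at most $\frac12(e^{2\eta^2}-1)^{1/2}\le\eta$.

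## 3 Exact conditions and lower bounds

We first prove a covariance bound and three lemmas about storms. For $F$ with a finite $2r$th moment, define
$$\Gamma(x)=\Gamma_F(x)=\inf_{M\ge1}\big\{xM^{2r-2}+E|X_1|^{2r}I(|X_1|>M)\big\},\qquad x\ge0. \tag{3.1}$$
This function is concave, $\Gamma(0+)=0$, and $\Gamma(x)-x$ is nondecreasing. So $\Gamma$ is an increasing bijection of $[0,\infty)$.

For $p>2r$ put $\delta=p-2r$ and
$$\nu=\frac{p-2}{p-2r}=1+\frac{2r-2}{\delta}.$$
The choice $M=x^{-1/(p-2)}$ gives
$$\Gamma(x)\le(1+E|X_1|^p)\,x^{1/\nu},\qquad x\le1. \tag{3.2}$$

Let $G(x)=\int_0^x(1\vee|y|)^{r-1}dy$ and $\tau_Mx=\max(-M,\min(x,M))$ for $1\le M\le\infty$. Set
$$\gamma_k(M)=\mathrm{Cov}\big(G(\tau_MX_1),G(\tau_MX_{1+k})\big).$$
If $f$ is $|x|^r$ or a polynomial of degree at most $r$, then $f\circ\tau_M\ll C\,G\circ\tau_M$ with $C$ independent of $M$.

**Lemma 3.1.** *If $EX_1^2<\infty$ and $M<\infty$, then $\gamma_k(M)\le M^{2r-2}c_k$. If $E|X_1|^{2r}<\infty$, then for all $M$,*
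$$\gamma_k(M)\le4\Gamma(c_k),\qquad E\Delta_n^2\le\frac Cn\sum_{k=0}^n\Gamma(c_k). \tag{3.3}$$

*Proof.* By Lemma 2.3(b), $\gamma_k(M)$ is the integral of $G'(x)G'(y)H_k(x,y)$ over $[-M,M]^2$. This gives the first claim and shows that $\gamma_k(M)\le\gamma_k(\infty)$.

Since $H_k(x,y)\le P(|X_1|\ge|x|\vee|y|)$, the integral outside that square is at most
$$E\,(2G(|X_1|))^2I(|X_1|>M)\le4E|X_1|^{2r}I(|X_1|>M).$$
Minimizing over $M$ gives $\gamma_k(\infty)\le4\Gamma(c_k)$. The bound on $\Delta_n$ follows from Lemma 2.3(a). ∎

Let $\Lambda$ be a finite measure on pairs $(A,z)$, where $A\subset\{0,1,\dots\}$ is finite and $z\in\mathbb R$. Assume $\int|A|\,d\Lambda<\infty$. For each $s\in\mathbb Z$ take an independent Poisson process with intensity $\Lambda$. Each of its points is a *storm* that starts at $s$, has height $z$ and covers $s+A$.

Let $(Z_t)$ be i.i.d. and independent of the storms. The *storm sequence* $X_t$ is the maximum of $Z_t$ and the heights of the finitely many storms covering $t$. Put $\Lambda_k(dz)=\int|A\cap(A-k)|\,\Lambda(dA,dz)$.

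**Lemma 3.2.** *A storm sequence is stationary, ergodic and associated, and $F(x)=P(Z_1\le x)e^{-\Lambda_0(x,\infty)}$. If $EX_1^2<\infty$, then*
$$c_k\le\int E(z-X_1)_+^2\,\Lambda_k(dz),\qquad k\ge1. \tag{3.4}$$

*Proof.* The sequence is a stationary function of an i.i.d. sequence, so it is ergodic. Association follows from Lemma 2.4(a).

The heights of the storms covering one given time have intensity $\Lambda_0$. Those covering two given times at distance $k$ have intensity $\Lambda_k$. This gives the formula for $F$, and
$$P(X_1\le x,X_{1+k}\le y)=F(x)F(y)e^{\Lambda_k(x\vee y,\infty)}.$$
Therefore
$$H_k(x,y)=P(X_1\le x,X_{1+k}\le y)\big(1-e^{-\Lambda_k(x\vee y,\infty)}\big)\le F(x\wedge y)\,\Lambda_k(x\vee y,\infty).$$
Integrate, using $\iint_{x,y<z}F(x\wedge y)\,dx\,dy=E(z-X_1)_+^2$. ∎

The next lemma spreads a storm of given mean size over many time scales.

**Lemma 3.3.** *For integers $1\le m\le L$, let $W=W(m,L)=ma_m+\sum_{m<k\le L}a_k$. There is a random set $A\subset\{0,\dots,L-1\}$ such that*
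$$E|A|=m,\qquad\mathrm{Var}|A|\le m,\qquad E|A\cap(A-k)|\le m^2a_k/W\quad(k\ge1).$$

*Proof.* Let $P(N=j)=j(a_j-a_{j+1})/W$ for $m\le j<L$, and $P(N=L)=La_L/W$. Summation by parts shows that these probabilities add to one. Given $N$, keep each of $0,\dots,N-1$ independently with probability $m/N$. The first two claims are immediate. By telescoping,
$$E|A\cap(A-k)|\le m^2E[I(N>k)/N]\le m^2a_k/W.\qquad∎$$

A *family* $(M,\pi,m,L)$ consists of storms of height $M\ge1$, starting at rate $\lambda=\pi/m$, with $A$ as in Lemma 3.3. For $L=m$, the set $A$ is an interval of length $m$. If $Z_t\in\{0,1\}$ and several families are superposed, then Lemmas 3.2 and 3.3 give
$$EX_1^p\le EZ_1+\sum_j\pi_jM_j^p,\qquad c_k\le a_k\sum_{j:\,L_j>k}\frac{\pi_jm_jM_j^2}{W(m_j,L_j)}. \tag{3.5}$$

To prescribe the marginal law exactly, we use a continuum of heights. Let $1>u_0\ge u_1\ge\cdots$ be positive and tend to $0$. For $0<u<u_0$ put $N(u)=\#\{k\ge0:u_k>u\}$. Storms with label $u$ have $A=\{0,\dots,N(u)-1\}$ and intensity
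$$\frac{du}{(1-u)N(u)}.$$
Let $U_t$ be the smallest label covering $t$. If there is none, let $U_t$ be an independent uniform variable on $(u_0,1)$.

For nonincreasing $q$, the sequence $q(U_t)$ is a storm sequence. Lemma 3.2 shows that $U_t$ is uniform on $(0,1)$. Since $N(u)>k$ exactly when $u<u_k$, it also gives, for $q\in L^2(0,1)$,
$$\mathrm{Cov}(q(U_1),q(U_{1+k}))\le\frac2{1-u_0}\int_0^{u_k}\big(q(u)^2+\|q\|_2^2\big)\,du. \tag{3.6}$$

**Lemma 3.4.** *Let $\phi\in L^2(0,1)$ and $w(u)=\int_u^1(\phi(u)-\phi(v))\,dv$. Suppose that $\int_0^{u_0}Nw_+^2=\infty$. Then $S_n=\sum_{t\le n}\phi(U_t)$ satisfies, for every $K$,*
$$\limsup_n\sup_xP(|n^{-1/2}S_n-x|\le K)\le1/2. \tag{3.7}$$

*Proof.* We add storms in a way that hardly changes the law of the sample but moves $S_n$ by more than $2K\sqrt n$.

Fix $0<\eta\le1/2$. Choose an integer $L$ so large that $B=\{u<u_0:N(u)\le L,\ w_+(u)\le L\}$ and $V=\int_BNw_+^2$ satisfy $\eta\sqrt V>2K$. Put $h=\eta V^{-1/2}Nw_+I_B$. Then $h$ is bounded, and
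$$\int h^2/N=\eta^2,\qquad\int hw=\eta\sqrt V.$$

For $n\ge L$, add independent storms with intensity $n^{-1/2}h(u)\,du/N(u)$ at each starting time in $(-L,n]$. Let $S_n'$ be the resulting sum. The integral in Lemma 2.4(b) is at most $(1+L/n)\eta^2\le2\eta^2$. So the laws of $S_n$ and $S_n'$ are at distance at most $\eta$.

Let $U_t^+$ be the smallest added label covering $t$, or $1$ if there is none. For $1\le t\le n$, it has density $n^{-1/2}h(u)\exp(-n^{-1/2}\int_0^uh)$ on $(0,u_0)$. We have $S_n'-S_n=\sum_{t\le n}D_t$, where $D_t=\phi(U_t\wedge U_t^+)-\phi(U_t)$. Conditionally on the sequence $U$,
$$E(D_t\mid U)=n^{-1/2}\int_0^{U_t}(\phi(u)-\phi(U_t))h(u)\,du+O\big(n^{-1}(1+|\phi(U_t)|)\big).$$
By the ergodic theorem, $n^{-1/2}\sum_tE(D_t\mid U)\to\int hw$.

Given $U$, the $D_t$ are $L$-dependent, and $ED_t^2=O(n^{-1/2})$. Hence $E\,\mathrm{Var}(\sum_tD_t\mid U)=O(\sqrt n)$. It follows that $n^{-1/2}(S_n'-S_n)\to\eta\sqrt V>2K$ in probability. Uniformly over intervals $J$ of length $2K\sqrt n$,
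$$2P(S_n\in J)\le P(S_n\in J)+P(S_n'\in J)+\eta\le1+o(1)+\eta.$$
Let $\eta\to0$. ∎

Property (3.7) is preserved when a tight sequence is added to $n^{-1/2}S_n$. We can now give the criterion for a prescribed marginal law.

**Theorem 3.5.** *Let $F$ have a finite $2r$th moment and positive variance.*

(i) *Every stationary associated sequence with marginal $F$ and $\sum\Gamma_F(c_k)<\infty$ satisfies (C). This applies in particular when $c_k\le a_k$ and $\sum\Gamma_F(a_k)<\infty$.*

(ii) *If $T_n$ is non-degenerate at $F$ and $\sum\Gamma_F(a_k)=\infty$, then some stationary associated sequence with marginal $F$ and $c_k\le a_k$ satisfies (S).*

*Proof.* (i) By (3.3), Lemma 2.3(c) applies to $\psi\ll CG$, and $E\Delta_n^2=O(1/n)$. Now use (2.2).

(ii) Replace $a_k$ by $a_k\wedge\Gamma^{-1}(1/k)$. The series still diverges, by Cauchy condensation. Any sequence with marginal $F$ and $c_k\le a_k$ now has $E\Delta_n^2=O(\log n/n)$. By (2.2), it suffices to obtain (3.7) for $\sum\psi(X_t)$. Let $q(u)=F^{-1}(1-u)$.

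*Case 1: $\sum a_k=\infty$.* By non-degeneracy there is $u_0\in(0,1)$ with $\int_0^{u_0}\psi\circ q\ne0$. Put $u_k=\varepsilon a_k$ for $k\ge1$, with $\varepsilon$ small, and $\xi_t=I(U_t<u_0)$. Take i.i.d. uniform variables $\omega_t$, independent of $U$, and define
$$X_t=\begin{cases}q(u_0\omega_t),&\xi_t=1,\\ q(u_0+(1-u_0)\omega_t),&\xi_t=0.\end{cases}$$
Then $X_t$ has law $F$ and is nondecreasing in $(\xi_t,-\omega_t)$, so the sequence is associated. The $X_t$ are independent given $\xi$. Hence (3.6) gives $c_k=C\,\mathrm{Cov}(\xi_1,\xi_{1+k})\le C\varepsilon a_k\le a_k$.

Conditional independence also gives
$$\sum_{t\le n}\psi(X_t)=\frac{\int_0^{u_0}\psi\circ q}{u_0(1-u_0)}\sum_{t\le n}(\xi_t-u_0)+O_P(\sqrt n).$$
For $\phi=I_{(0,u_0)}$ we have $w=1-u_0$ on $(0,u_0)$, and $\int_0^{u_0} N=\sum u_k=\infty$. Lemma 3.4 applies.

*Case 2: $\sum a_k<\infty$.* Define $\Gamma_\pm$ by (3.1) with $(X_1)_\pm$ in place of $|X_1|$. Then $\Gamma\le\Gamma_++\Gamma_-$. A change of sign preserves association and multiplies $T_n$ by $(-1)^r$, so we may assume $\sum\Gamma_+(a_k)=\infty$. This forces $q(0+)=\infty$, since otherwise $\Gamma_+(x)\le Cx$.

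Let $\phi=\psi\circ q$. Since $w(u)\ge(1-u)\phi(u)-\|\phi\|_1$, we can choose $u_0$ with $q\ge1$ and $w\ge cq^r$ on $(0,u_0]$. For $k\ge1$ define $u_k$ by
$$\int_0^{u_k}q^2=\varepsilon a_k,$$
and put $X_t=q(U_t)$. For small $\varepsilon$, we have $u_1\le u_0$, and (3.6) gives $c_k\le a_k$. Taking $M=q(u_k)$ in the definition of $\Gamma_+$ gives
$$\Gamma_+(a_k)\le(1+\varepsilon^{-1})\int_0^{u_k}q^{2r}.$$
Therefore $\int_0^{u_0}Nw_+^2\ge c\sum_k\int_0^{u_k}q^{2r}=\infty$, and Lemma 3.4 applies again. ∎

Let $\mathcal A_p(a)$ be the class of stationary associated sequences with $\mu_2>0$, $E|X_1|^p<\infty$ and $c_k\le a_k$ for $k\ge1$. For $p=\infty$, the moment condition means that $X_1$ is bounded.

**Theorem 3.6.** *Let $2r<p<\infty$.*

(i) *If $\sum k^{\nu-1}a_k<\infty$, every member of $\mathcal A_p(a)$ satisfies (C). Otherwise some member satisfies (S).*

(ii) *If $a_k=O(k^{-\nu})$, every member of $\mathcal A_p(a)$ satisfies (N). Otherwise some member satisfies (P).*

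*Moreover, $\mathcal A_{2r}(a)$ has a member satisfying (P), however fast $a_k$ decreases.*

**Theorem 3.7.** *Let $b_n=\sum_{n<k\le n^2}a_k$.*

(i) *If $\sum a_k<\infty$, every member of $\mathcal A_\infty(a)$ satisfies (C). Otherwise some member satisfies (S).*

(ii) *Some member of $\mathcal A_\infty(a)$ satisfies (P) if and only if $(b_n)$ is unbounded. It can then be taken to have values in $\{0,1\}$. If $b_n\to0$, every member satisfies (N).*

*Proof of Theorems 3.6 and 3.7.*

**Step 1: parts (i).** For bounded variables, $x\le\Gamma(x)\le Cx$, so Theorem 3.5 gives the result. For $2r<p<\infty$, the choice $M=k^{1/\delta}$ gives
$$\sum_k\Gamma(a_k)\le\sum_kk^{\nu-1}a_k+E|X_1|^p,$$
which proves sufficiency.

Suppose that $\sum k^{\nu-1}a_k=\infty$. Put $d_j=1\wedge2^{j\nu}a_{2^j}$, $D_j=1+d_1+\dots+d_j$ and $\nu'=\nu/(\nu-1)$. Then $\sum d_j=\infty$. By the Abel–Dini theorem, $\sum d_j/D_j=\infty$ and $\sum d_j/D_j^{\nu'}<\infty$. Define
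$$M_j^{p-2}=2^{j\nu}D_j^{-\nu'},\qquad\pi_j=2^{-j\nu}d_jM_j^{-2}.$$
Then $M_j\to\infty$, since $D_j\le j+1$, and
$$\pi_jM_j^2\le a_{2^j},\qquad\pi_jM_j^p=d_j/D_j^{\nu'},\qquad\pi_jM_j^{2r}=2^{-j}d_j/D_j.$$

Let $F$ put mass $\pi_j$ at $M_j$ for all large $j$, and the remaining mass at $0$. It has infinite support and a finite $p$th moment. Separating the cases $M\ge M_j$ and $M<M_j$ in (3.1) gives $\Gamma(a_k)\ge\pi_jM_j^{2r}$ for $k\le2^j$. Hence $\sum\Gamma(a_k)=\infty$, and Theorem 3.5(ii) applies.

**Step 2: normality.** Let $2r<p<\infty$ and $a_k=O(k^{-\nu})$. Taking $M=\eta k^{1/\delta}$ in (3.1) gives, for large $k$,
$$k\Gamma(a_k)\le C\eta^{2r-2}+\eta^{-\delta}E|X_1|^pI(|X_1|>\eta k^{1/\delta}).$$
Since $\eta>0$ is arbitrary, $k\Gamma(a_k)\to0$. In particular, the remainder in (2.2) is $o_P(n^{-1/2})$.

Put $x_n=n^{1/(2p-2r)}$, $\ell=\lceil x_n^\delta\rceil$ and $M=\varepsilon_nx_n$. Let $\varepsilon_n\to0$ so slowly that $M\to\infty$ and $\varepsilon_n^{r-p}E|X_1|^pI(|X_1|>M)\to0$. Then
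$$\sqrt n\,E|X_1|^rI(|X_1|>M)\to0,\qquad\ell M^r=o(\sqrt n). \tag{3.8}$$
By Lemma 3.1,
$$R_n:=\sum_{k=1}^n\Big(\frac k\ell\wedge1\Big)\gamma_k(M)\le\frac4\ell\sum_{k\le\ell}k\Gamma(a_k)+CM^{2r-2}\ell^{1-\nu}\to0.$$

Split $1,\dots,n$ into consecutive blocks of length $\ell$, the last possibly shorter. Let $B_j$ be the centred sum of $\psi(\tau_MX_t)$ over block $j$, and put $s_n^2=n^{-1}\sum_j\mathrm{Var}B_j$. By (3.8),
$$\sqrt n(T_n-\theta)=n^{-1/2}\sum_jB_j+o_P(1),\qquad\max_j\|B_j\|_\infty=o(\sqrt n).$$

At most $n(k/\ell\wedge1)$ pairs of indices at distance $k$ lie in different blocks. Remove one block at a time and apply Lemma 2.3(a) to sines and cosines. This gives
$$\Big|Ee^{ix\sum_jB_j/\sqrt n}-\prod_jEe^{ixB_j/\sqrt n}\Big|\le Cx^2R_n. \tag{3.9}$$
If $s_n$ is bounded away from $0$, replace $x$ by $x/s_n$ and apply Lindeberg's theorem to the product. If $s_n\to0$, the product tends to $1$. This proves (N).

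For bounded variables, let $M\ge1$ be a fixed bound for $|X_1|$ and take $\ell=\lceil n^{1/3}\rceil$. Then (3.8) holds. We have $ka_{2k}\le b_k$ for $k\ge2$, and $\sum_{\ell<k\le n}a_k\le b_\ell+b_{\ell^2}$. If $b_n\to0$, it follows that $ka_k\to0$ and $R_n\to0$, so the same argument gives (N).

If $(b_n)$ is only bounded, then $a_k=O(1/k)$ and $R_n=O(1)$, and the remainder in (2.2) is still negligible. Along subsequences with $s_n\to\infty$, (3.9) still gives the normal limit. Along subsequences with $s_n$ bounded, $\sqrt n(T_n-\theta)$ is tight, because $n^{-1}\mathrm{Var}\sum B_j\le s_n^2+CR_n$. Either alternative is incompatible with (P).

**Step 3: choice of the counterexample.** Fix $j\ge1$. We claim that there are families $(M,\pi,m,L)$ with
$$\pi mM^2\le2^{-j}W(m,L),\qquad\pi M^p\le2^{-j}\quad(\text{if }p<\infty), \tag{3.10}$$
such that, as $m\to\infty$ along a subsequence,
$$\lambda L\to0,\qquad\pi M^r\to0,\qquad\pi mM^{2r}\to\infty. \tag{3.11}$$

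For $2r\le p<\infty$, take $L=m$, $M=a_m^{-1/(p-2)}$ and $\pi=2^{-j}M^{-p}$. Then (3.10) holds, $M\to\infty$, $\lambda L=\pi$, and
$$\pi mM^{2r}=2^{-j}m\,a_m^{(p-2r)/(p-2)}.$$
This is unbounded if $p=2r$, or if $p>2r$ and $m^\nu a_m$ is unbounded.

For $p=\infty$, take $M=1$ and $L=\lfloor m^{3/2}\rfloor$. For large $m$, the interval $(m,m^2]$ is covered by two intervals of the form $(m',\lfloor m'^{3/2}\rfloor]$. So $W(m,L)$ is unbounded when $(b_n)$ is. The choice $\pi=2^{-j}(W\wedge m^{1/4})/m$ satisfies (3.10) and (3.11).

Let $Z_t$ be Bernoulli with a small parameter $e_0$. We choose one family for each $j$ in turn, and write $e_j=\pi_jM_j^r$ and $n_j=\lceil1/\lambda_j\rceil$. Let $Y=Y^{(j)}$ be the storm sequence built from $Z$ and the families before $j$. It is bounded and finitely dependent. So there is $C_j\ge1$ with
$$\mathrm{Var}\sum_{t\in B}Y_t^i\le C_j|B|\qquad\text{for all finite }B\text{ and }i\le r.$$
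Since $e_j^2/\lambda_j=\pi_jm_jM_j^{2r}$, (3.11) allows us to choose family $j$ with
$$m_j\ge j,\qquad\lambda_jL_j\le1/j,\qquad e_j\le2^{-j}e_{j-1},\qquad n_je_j^2\ge jC_j.$$
When $p<\infty$, we also make $M_j$ increase to infinity. Let $X$ be built from all the families. By (3.5) and (3.10), it belongs to $\mathcal A_p(a)$.

**Step 4: the Poisson limits.** Fix $d$ and put $n=dn_j$. Let $B\subset\{1,\dots,n\}$ be the set covered by family $j$. Deleting all later families changes each centred sample moment of order $i\le r$ by at most $2\sum_{l>j}e_l=o(e_j)$ in $L^1$.

After this deletion, the sequence equals $M_j$ on $B$ and $Y_t$ off $B$. The set $B$ is independent of $Y$, and $n^{-1}\sum_{t\le n,\,t\notin B}(Y_t^i-EY_1^i)$ has variance at most $C_j/n\le e_j^2/j$. Hence
$$\frac1n\sum_{t\le n}X_t^i-\mu_i'=(M_j^i-EY_1^i)\Big(\frac{|B|}n-1+e^{-\pi_j}\Big)+o_P(e_j). \tag{3.12}$$

The number of storms of family $j$ starting in $[1,n]$ is Poisson with mean $n\lambda_j\to d$. With probability $1-O(\lambda_jL_j)$, no two of them start within $L_j$ of each other, and no storm of the family starts within $L_j$ of an endpoint. Each covers $m_j(1+o_P(1))$ times, by Lemma 3.3. Thus $|B|/m_j\Rightarrow P_d$, and
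$$\pi_j^{-1}\big(|B|/n-1+e^{-\pi_j}\big)\Rightarrow P_d/d-1.$$

It follows that $\Delta_n=O_P(e_j)$. Also $e_j\to0$ and $1/n=o(e_j)$. By (2.2) and (3.12),
$$(T_n-\theta)/e_j\Rightarrow\kappa\,(P_d/d-1),\qquad\kappa=\lim_jM_j^{-r}\big(\psi(M_j)-E\psi(Y_1^{(j)})\big).$$
For $p<\infty$, $\kappa$ is the leading coefficient of $\psi$, which is positive.

For $p=\infty$, $X_1$ is Bernoulli with parameter $v\in[e_0,2e_0]$, and $\kappa=\psi(1)=(1-v)\,d\theta/dv$. Here $\theta$ is $v$ or $v^{1-r/2}$ (with $r\ge3$) times an analytic function equal to $1$ at $0$. So $\kappa\ne0$ if $e_0$ is small. In both cases (P) holds with $\kappa e_j$ in place of $e_j$. ∎

We next show that no other estimator avoids the loss of the rate $\sqrt n$ in the worst case. For $r<p<\infty$ and $\alpha>0$, let $\mathcal B$ be the class of stationary associated sequences with $E|X_1|^p\le1$ and $c_k\le k^{-\alpha}$ for $k\ge1$. Put $\nu=\infty$ if $p\le2r$, and define
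$$\rho_n=\begin{cases}n^{-\alpha(p-r)/(2p-2)},&\alpha<1,\\ (\log n/n)^{(p-r)/(2p-2)},&\alpha=1,\\ n^{-\alpha(p-r)/(\alpha p+p-2)},&1<\alpha<\nu,\\ n^{-1/2}(\log n)^{1/(2\nu)},&\alpha=\nu,\\ n^{-1/2},&\alpha>\nu.\end{cases}$$

**Theorem 3.8.** *There are $c,C>0$, depending only on $r,p,\alpha$, such that for all large $n$,*
$$c\rho_n\le\inf_{\tilde\mu}\sup_{\mathcal B}E|\tilde\mu-\mu_r|\le\sup_{\mathcal B}E|\hat\mu_{rn}-\mu_r|\le C\rho_n.$$
*The infimum is over all estimators based on $X_1,\dots,X_n$.*

*Proof.* **Upper bound.** Let $\Delta_n^*=\Delta_n+|n^{-1}\sum|X_t|^r-E|X_1|^r|$. The sample central moment differs from $\mu_r$ by at most $C\Delta_n^*$. Indeed, when $\Delta_n^*\le1$ this follows because $g$ is a polynomial, and in any case the difference is at most $2^r(2+\Delta_n^*)$. By (2.1), truncation and Lemma 2.3(a),
$$E|\hat\mu_{rn}-\mu_r|\le C\Big[n^{-1}+M^{r-p}+\Big(\frac1n\sum_{k=0}^n\gamma_k(M)\Big)^{1/2}\Big]. \tag{3.13}$$

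If $\alpha\le1$, put $\zeta_n=\sum_{k\le n}k^{-\alpha}$. The sum in (3.13) is at most $2M^{2r-2}\zeta_n$. Take $M^{2p-2}=n/\zeta_n$.

If $1<\alpha<\nu$, put $K=M^{(p-2)/\alpha}$. The terms with $k>K$ contribute at most $CM^{2r-2}K^{1-\alpha}=CKM^{2r-p}$. The terms with $k\le K$ obey the same bound. For $p>2r$ this follows from (3.2) and (3.3). For $p\le2r$ it follows from $\gamma_k(M)\le\gamma_0(M)\le2M^{2r-p}$. Choose $M$ so that $KM^p=n$.

If $\alpha\ge\nu$, take $M=\infty$. For $\alpha>\nu$, the sum is bounded, by (3.2) and (3.3). For $\alpha=\nu$, use the level $1\vee(k/y)^{1/\delta}$ in (3.1) to get
$$\sum_{k\le n}\Gamma(k^{-\nu})\le C(1+y^{1-\nu}\log n+y),$$
and take $y=(\log n)^{1/\nu}$. In each case (3.13) is at most $C\rho_n$.

**Lower bound.** We use Le Cam's two-point argument. Suppose two members of $\mathcal B$ have sample laws at total variation distance at most $1/2$, and values of $\mu_r$ that differ by $D$. Then the two risks of any estimator add to at least $D/2$. Below, $Z_t=0$, $a_k=k^{-\alpha}$, and $\varepsilon$ is a small constant.

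*Case $\alpha<\nu$.* Compare $X\equiv0$ with the sequence generated by the single family
$$m=\lceil n\rho_n^{p/(p-r)}\rceil,\qquad L=n,\qquad M=(n/m)^{1/p},\qquad\pi=\varepsilon m/n.$$
Here $m\to\infty$, $m\le n^{1-c}$ for large $n$, and $\pi M^p=\varepsilon$. By (3.5), the covariance condition holds if
$$\varepsilon m(m/n)^{1-2/p}\le W(m,n).$$
For $\alpha\le1$, the left side is at most $C\varepsilon\zeta_n$, and $W\ge\zeta_n-\zeta_m\ge c\zeta_n$. For $\alpha>1$, it is at most $C\varepsilon m^{1-\alpha}$, and $W\ge m^{1-\alpha}$. So the sequence belongs to $\mathcal B$.

A storm meets $[1,n]$ with probability at most $2n\lambda=2\varepsilon\le1/2$. On the other hand, $X_1/M$ is Bernoulli with parameter $1-e^{-\pi}\to0$. Hence $\mu_r\sim\pi M^r\ge\varepsilon\rho_n$.

*Case $\alpha=\nu$.* Let $J=\lfloor c\log n\rfloor$. For $J<j\le2J$, take the families
$$m_j=L_j=2^j,\qquad M_j=(2^{j\nu}/J)^{1/(p-2)},\qquad\pi_j=\varepsilon M_j^{-p}/J.$$
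Then
$$\sum_j\pi_jM_j^p=\varepsilon,\qquad\pi_jM_j^2=\varepsilon2^{-j\nu},\qquad V:=\sum_j\pi_jm_jM_j^{2r}=\varepsilon J^{1/\nu}.$$
By (3.5), $c_k\le\sum_{2^j>k}\pi_jM_j^2\le C\varepsilon k^{-\nu}$. The sequence therefore stays in $\mathcal B$ if each $\pi_j$ is multiplied by a number in $[1,2]$.

For the second hypothesis, multiply $\pi_j$ by $1+h_j$, where
$$h_j=\frac{m_jM_j^r}{2\sqrt{nV}}.$$
If the constant defining $J$ is small, then $m_jM_j^r\le n^{1/4}$, and $h_j\le1$ for large $n$. Only storms starting in $(-n,n]$ affect the sample, and $2n\sum_j\lambda_jh_j^2=1/2$. By Lemma 2.4(b), the sample laws are at distance at most $1/2$.

Increasing $\pi_j$ by $x$ replaces $X_1$ by $X_1\vee M_j$ with probability $1-e^{-x}$. Thus, along the segment joining the two hypotheses,
$$\frac{\partial\mu_r}{\partial\pi_j}=E\big[(\psi(M_j)-\psi(X_1))I(X_1<M_j)\big]\ge\tfrac12M_j^r.$$
The inequality holds because $\psi$ is monic with bounded coefficients, $E|X_1|^p\le1$, and all $M_j$ are large. The two values of $\mu_r$ differ by at least
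$$\tfrac12\sum_j\pi_jh_jM_j^r=\tfrac14\sqrt{V/n}\ge c\rho_n.$$

*Case $\alpha>\nu$.* Use the same perturbation for one family with $m=L=1$, a fixed large $M$, and $\pi=\varepsilon M^{-p}$. Both sequences are then i.i.d., and $V$ is constant. ∎

**Remark 3.9.** Letting $p\to\infty$ in Theorem 3.6(ii) suggests the boundary $a_k=1/k$ for bounded variables. Theorem 3.7 shows that this is wrong. For $a_k=1/(k\log^\beta(k+1))$ with $\beta\ge0$, property (P) can occur exactly when $\beta<1$. We do not decide whether all of (N) holds when $(b_n)$ is bounded but does not tend to $0$. Step 2 covers that case only along subsequences with $s_n\to\infty$.

## 4 Applications

### 4.1 Variance and higher central moments

The following gives the best possible exponent in (1.1).

**Theorem 4.1.** *Let $\beta,\delta>0$. Property (C) holds for every stationary associated sequence with $\mu_2>0$, $E|X_1|^{2r+\delta}<\infty$ and $\sum c_k^\beta<\infty$ if and only if*
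$$\beta\le\frac{\delta}{2r-2+\delta}.$$
*For bounded sequences, the corresponding condition is $\beta\le1$. For any larger $\beta$, some sequence in the class satisfies (P).*

*Proof.* The stated bound is $1/\nu$, with $\nu=1$ in the bounded case. Sufficiency follows from Theorem 3.5(i), using (3.2) or $\Gamma(x)\le Cx$. If $\beta>1/\nu$, take $a_k=k^{-\alpha}$ with $1/\beta<\alpha<\nu$, and apply Theorem 3.6(ii) or 3.7(ii). ∎

For $c_k=O(k^{-\alpha})$ and $\delta=2$, the comparison is as follows.

| Statistic | Finite moment | Garg and Dewan (2014) | Exact range for (C) |
|---|---|---|---|
| $\hat\mu_{2n}$ | 6 | $\alpha>6$ | $\alpha>2$ |
| $\hat\mu_{3n}$ | 8 | $\alpha>9$ | $\alpha>3$ |
| $\hat\mu_{4n}$ | 10 | $\alpha>12$ | $\alpha>4$ |

**Remark 4.2.** In the first row, Example 3.8 of Beutner and Zähle (2012) requires $\alpha>9$. At the boundary $\alpha=2$, property (N) always holds, (C) can fail, and the minimax rate is $n^{-1/2}(\log n)^{1/4}$. At $\alpha=3/2$ the covariances are still summable, but the minimax rate for the variance is only $n^{-6/13}$.

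### 4.2 Skewness and kurtosis

Theorems 3.5–3.7 and 4.1 cover the sample skewness $\hat\mu_{3n}/\hat\mu_{2n}^{3/2}$ with $r=3$, and the sample kurtosis $\hat\mu_{4n}/\hat\mu_{2n}^2$ with $r=4$. Since these are used to test normality, we evaluate the criterion at the normal law.

**Theorem 4.3.** *Property (C) holds for every stationary associated sequence with $N(0,1)$ marginals and $c_k\le a_k$ if and only if*
$$\sum_ka_k(\log k)^{r-1}<\infty.$$
*Otherwise some such sequence satisfies (S).*

*Proof.* Taking $M=3\sqrt{\log k}$ in (3.1) gives $\Gamma(a_k)\le Ca_k(\log k)^{r-1}+Ck^{-2}$ for $k\ge2$.

Conversely, suppose $\sum\Gamma(a_k)<\infty$. By monotonicity, $\Gamma(a_k)\le C/k$. For large $k$ and $M^2\le\log k$, the expectation in (3.1) is at least $P(|X_1|>\sqrt{\log k})\ge k^{-2/3}$. The infimum may therefore be restricted to $M^2>\log k$, which gives $\Gamma(a_k)\ge a_k(\log k)^{r-1}$. Now apply Theorem 3.5. ∎

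**Remark 4.4.** For jointly Gaussian sequences, summable covariances suffice for all these statistics (Breuer and Major (1983)). Association with normal marginals requires more: the weights $\log k$, $\log^2k$ and $\log^3k$ for variance, skewness and kurtosis respectively. In particular, summable covariances do not ensure that the $\sqrt n$-scaled skewness and kurtosis statistics are even tight under the hypothesis of marginal normality.
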